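# Stable Blind Multi-Band Sampling: The Minimal Rate as a Function of the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider point-wise sampling of signals that have $N$ bands of width at most $B$ at unknown locations in a frequency range of length $WB$. Mishali and Eldar showed that stable sampling of this class requires the rate $2NB$. We determine how the minimal rate depends on $W$ and on the condition number $\kappa$ of the sampler: for each $N$, it has the exact order $B(1+\log W/\log^2\kappa)$. For a single band we also find the sharp constant. The minimal rate is then asymptotic to $8B\log W/\log^2\kappa$ whenever $1\ll\log\kappa\ll\sqrt{\log W}$. At every fixed rate above $2NB$, the best condition number is $\exp(\Theta(\sqrt{\log W}))$, whereas the usual multi-coset design loses a power of $W$. The lower bounds hold for arbitrary sampling sets, and the upper bounds are attained by periodic ones.

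## I. Introduction

Uniform sampling at the Nyquist rate determines a bandlimited signal and also preserves distances between signals. When the spectrum fills only a few narrow bands, far fewer samples determine the signal, but distances may be badly distorted. This paper asks how many samples are needed to keep the distortion below a given level.

For a known spectrum, Landau [1] proved that the density of a stable sampling set is at least the measure of the spectrum. Bownik and van Velthoven [2] come within any factor $1+\varepsilon$ of this rate, with a condition number depending only on $\varepsilon$. Huang [3] characterizes the trade-off between density and stability for weighted sampling of a given spectrum.

Blind sampling, in which the band locations are unknown, goes back to Feng and Bresler [4]. Building on Lu and Do [5], Mishali and Eldar [6, Theorem 1] proved that it requires twice the Landau rate, or the Nyquist rate if that is smaller. For $N$ bands of width $B$ in a range of length $WB$, their bound is $2NB$, and multi-coset sampling attains it for integer $W$. The universal sampling sets of Olevskii and Ulanovskii [7] and of Matei and Meyer [8] approach the same rate. Bertolini et al. [9] obtain uniqueness even for unbounded spectra. These results do not say how the condition number $\kappa$ must grow with $W$.

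Compressed sensing addresses the other extreme, in which $\kappa$ is bounded. Restricted isometry estimates for Fourier matrices [10], [11] give the rate $O_N(B\log W)$. Dai and Temlyakov [12, Section 4] used Dirichlet's approximation theorem to show that such a logarithm is necessary for sparse trigonometric polynomials.

We determine the trade-off between these extremes. First, we strengthen the bound of [6] to

$$
\text{rate}\ \ge\ B\max\left\{2N,\ (8-o(1))\,(2N-1)\,\frac{\log\lfloor W/2N\rfloor}{\log^2\kappa}\right\},
$$

where $o(1)$ refers to $\kappa\to\infty$ with $N$ fixed (Theorem 1). The proof combines Dirichlet's argument with a Kaiser pulse [13].

We then prove two converses. Every rate above $2NB$ is achievable with $\kappa=\exp(O(\sqrt{\log W}))$ (Theorem 2). When the second term dominates, it is achievable up to a factor $O(\log 2N)$, and up to a factor $1+o(1)$ when $N=1$ (Theorem 3).

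The square of $\log\kappa$ comes from the continuous time axis. A bandlimited pulse needs time of order $\log\kappa$ to decay by a factor $\kappa$. Each sample taken during that time supplies on the order of $\log\kappa$ digits about the unknown carrier.

The paper is arranged as follows. Section II formulates the problem, and Section III proves the lower bound. Sections IV and V construct the sampling sets. Section VI compares the bounds.

## II. Preliminaries and Problem Formulation

### A. Notation

Table I lists the basic notation. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts indicate dependence on parameters.

*Table I. Notation*

| Symbol | Meaning |
|---|---|
| $e(t)$ | $\exp(2\pi\mathrm i t)$ |
| $\operatorname{sinc}t$ | $\sin(\pi t)/(\pi t)$ |
| $\langle t\rangle$ | distance from $t$ to $\mathbb Z$ |
| $\lambda$ | Lebesgue measure on $\mathbb R$ or on $\mathbb T=\mathbb R/\mathbb Z$ |
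| $\Vert\cdot\Vert$ | $L^2$ norm |
| $\Vert P\Vert_A$ | sum of the moduli of the Fourier coefficients of $P$ |
| $D^-(R)$ | lower Beurling density, $\lim_{l\to\infty}\inf_y \lvert R\cap[y,y+l]\rvert/l$ |

### B. Multi-band signals

As in [6], let $\mathcal M$ consist of the signals in $L^2(\mathbb R)$ whose spectrum lies in at most $N$ intervals of length at most $B$ inside $[0,1/T]$. Put

$$W=\frac1{BT},\qquad K=2N,$$

and assume $W\ge K$. In the proofs we rescale time so that $B=1$. The differences of signals in $\mathcal M$ are then exactly the signals with spectrum in $K$ unit intervals inside $[0,W]$.

The bound of [6] is also stated for the larger class $\mathcal N_\Omega$ of signals whose spectrum is any subset of $[0,1/T]$ of measure at most $\Omega/T$. Appendix C shows, by a method of [7], that this class requires the full Nyquist rate for every $\Omega>0$. We therefore concentrate on $\mathcal M$.

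### C. Problem formulation

A set $R\subset\mathbb R$ is *$\kappa$-stable* if there are $0<\alpha\le\beta\le\kappa\alpha$ such that

$$
\alpha\|x-y\|^2\le\sum_{r\in R}|x(r)-y(r)|^2\le\beta\|x-y\|^2,\qquad x,y\in\mathcal M. \tag{1}
$$

This is the stability notion of [6], with the ratio $\beta/\alpha$ recorded. If $y\in\mathcal M$ matches the samples of $x$ with relative error $\varepsilon$, then (1) gives $\|x-y\|\le\sqrt\kappa\,\varepsilon\|x\|$. Our aim is to estimate

$$
D_N(W,\kappa)=\inf\{D^-(R)/B:\ R\text{ is }\kappa\text{-stable}\}.
$$

### D. Three inequalities

We use two theorems of Nazarov [14]. His form of Turán's lemma says that a trigonometric polynomial $P$ with $m$ terms satisfies

$$
\|P\|_A\le (C/\lambda(E))^{m-1}\sup_E|P| \tag{2}
$$

for every $E\subset\mathbb T$ of positive measure. His uncertainty principle says that if $f\in L^2(\mathbb R)$ has spectrum in $S$, and $S,\Sigma$ have finite measure, then

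$$
\|f\|^2\le Ce^{C\lambda(S)\lambda(\Sigma)}\int_{\mathbb R\setminus\Sigma}|f|^2. \tag{3}
$$

The third inequality is elementary. Let $F$ be continuously differentiable on an interval. Suppose that each of $\operatorname{Re}F$ and $\operatorname{Im}F$ is constant or takes every value at most $r$ times. Changing variables separately for the two parts gives

$$
\int\frac{|F'|}{\varepsilon+|F|}\le4r\log\left(1+\frac{\|F\|_\infty}{\varepsilon}\right),\qquad\varepsilon>0. \tag{4}
$$

## III. Minimal Sampling Rate

### A. Arbitrary sampling sets

**Theorem 1 (Minimal rate at a given condition number).** *Every $\kappa$-stable set $R$ satisfies*

$$
D^-(R)\ge B\max\left\{2N,\ \frac{8(2N-1)\log\lfloor W/2N\rfloor}{(\log\kappa+C\log\log3\kappa+CN)^2}\right\}. \tag{5}
$$

*Proof.* The first term is the bound of [6]. It follows from Landau's theorem for the spectrum $[0,K]$. For the second, put $q=K-1$ and $M=\lfloor W/K\rfloor$.

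Apply (1) to $x(t)=e(t/2)\operatorname{sinc}(t-t_0)$ and $y=0$. This shows that every unit interval contains at most $3\beta$ points of $R$.

For $a\ge1$ define

$$
g(t)=\operatorname{sinc}\sqrt{t^2-a^2},\qquad u(t)=\pi\sqrt{(a^2-t^2)_+}.
$$

The function $g$ is entire of exponential type $\pi$ and lies in $L^2$, so its spectrum is in $[-\frac12,\frac12]$. For $|t|<a$ it equals $\sinh u(t)/u(t)$. Hence

$$
|g|\le e^u,\qquad |g(t)|\le1/|t|\ \ (|t|\ge2a),\qquad \|g\|^2\ge ca^{-2}e^{2\pi a}. \tag{6}
$$

The last estimate comes from integrating over $|t|\le\frac12$.

Let $\phi=\log\lceil e^{u/q}\rceil$. This function is supported in $[-a,a]$, and

$$
\int\phi\le\frac{\pi^2a^2}{2q}+2a\log2\le\frac{(2\pi a+q)^2}{8q}. \tag{7}
$$

Suppose that

$$
D^-(R)\int\phi<\log M. \tag{8}
$$

Averaging $t_0$ over a long interval in which $R$ has density close to $D^-(R)$, we find $t_0$ with $\sum_r\phi(r-t_0)\le\log M$. Translate $R$ so that $t_0=0$.

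For each $r\in R\cap(-a,a)$, divide $[0,1)$ into $\lceil e^{u(r)/q}\rceil$ equal intervals. The product partition has at most $M$ boxes. Two of the $M+1$ vectors $(jr\bmod1)_r$, $0\le j\le M$, therefore share a box. Their difference gives an integer $1\le\xi\le M$ with

$$
\langle\xi r\rangle\le e^{-u(r)/q}\qquad\text{for all }r\in R.
$$

For $|r|\ge a$ this inequality is trivial. Now set

$$
f(t)=e(t/2)\,g(t)\,(1-e(\xi t))^q.
$$

The spectrum of $f$ lies in the $K$ non-overlapping intervals $[j\xi,j\xi+1]\subset[0,W]$, $0\le j\le q$. Thus $f$ is a difference of two signals in $\mathcal M$, and $\|f\|\ge\|g\|$.

At the sampling points, $|f(r)|\le(2\pi)^q|g(r)|e^{-u(r)}$. By (6) and the bound on the number of points per unit interval, $\sum_r|f(r)|^2\le C\beta a(2\pi)^{2q}$. Inequality (1) now yields

$$
\kappa\ge c\,a^{-3}(2\pi)^{-2q}e^{2\pi a}.
$$

This is false for $2\pi a=\log\kappa+C_0\log\log3\kappa+C_0N$ with a large absolute constant $C_0$. So (8) fails for this $a$, and (7) gives (5). ∎

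### B. Short periods

The multi-coset design of [6, Theorem 3] has period at most $1/B$. A stronger obstruction applies to all such designs.

Let $R$ be $\kappa$-stable, with period $\tau\le1$ and density at most $D$. Then $R$ has at most $D$ cosets, and $\tau\ge1/D$. Put $m=\lfloor(W/KD)^{1/D}\rfloor$ and suppose $m\ge1$. The box argument, applied to the offsets of the cosets, gives $\xi\in\tau^{-1}\mathbb Z\cap[1,W/K]$ with $\langle\xi r\rangle\le1/m$ on all of $R$.

Take $x\ne0$ with spectrum in $[0,1]$, and apply (1) to $x$ and to $x(t)(1-e(\xi t))^{K-1}$. We obtain $\kappa\ge(m/2\pi)^{2(K-1)}$, and hence

$$
\kappa\ge c_{N,D}\,W^{2(2N-1)/D}. \tag{9}
$$

To approach Theorem 1 we must therefore use longer periods.

## IV. Multi-Coset Sampling with a Long Period

### A. Reduction to trigonometric polynomials

For a positive integer $\tau$ and distinct offsets $\theta_1,\dots,\theta_p\in[0,1)$, let

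$$
R=\{\tau(\theta_j+l):1\le j\le p,\ l\in\mathbb Z\}. \tag{10}
$$

Its density is $p/\tau$. The points need not lie on the Nyquist grid.

A *block* is a set of $\tau$ consecutive integers. Let $\mathcal P(K,\tau)$ be the set of trigonometric polynomials whose spectrum is covered by $K$ blocks. Let $\mathcal P_W$ consist of those whose spectrum also lies in $[0,W\tau]$. Put $n=K\tau$, so that $\|P\|_\infty\le\|P\|_A\le\sqrt n\|P\|$ on these sets.

The next lemma is the standard multi-coset identity [4], [6], in the form we need.

**Lemma 1.** *Suppose that $a>0$ and*

$$a\|P\|^2\le \frac1p\sum_j|P(\theta_j)|^2\le a'\|P\|^2\qquad\text{for all }P\in\mathcal P_W.$$

*Then the set (10) is $(a'/a)$-stable. One can always take $a'=n$.*

*Proof.* Let $f=x-y$ with $x,y\in\mathcal M$. For almost every $\nu\in[0,1/\tau)$, the polynomial $P_\nu(\theta)=\sum_m\hat f(\nu+m/\tau)e(m\theta)$ belongs to $\mathcal P_W$. Fourier inversion and Parseval's identity give

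$$
\sum_l|f(\tau(\theta+l))|^2=\frac1\tau\int_0^{1/\tau}|P_\nu(\theta)|^2d\nu,\qquad\|f\|^2=\int_0^{1/\tau}\|P_\nu\|^2d\nu .
$$

Summing the first identity over the offsets proves the lemma. ∎

### B. Rates close to $2NB$

Call the intervals $[(j-1)/p,j/p)$, $1\le j\le p$, *cells*. The following lemma, proved in Appendix A, is uniform in the positions of the blocks.

**Lemma 2.** *Given $K\ge1$, $0<\eta<1$ and $A\ge1$, there is $A'$ with the following property. Let $\tau\ge1$ and $p\ge\tau/A$ be integers, and let $P\in\mathcal P(K,\tau)$ have norm one. Then $\{|P|\le e^{-A'\tau}\}$ is covered by at most $\eta p$ cells together with a set of measure at most $e^{-A\tau}$.*

**Theorem 2 (Near-minimal rate).** *For every $0<\delta\le1$ there is a periodic set of density at most $(2N+\delta)B$ that is $\kappa$-stable with*

$$
\kappa\le\exp\big(C_{N,\delta}\sqrt{\log W}\big).
$$

*Proof.* We use the idea of sample compression [15]: a polynomial that is small at all offsets can be replaced by one that depends on only $n$ of them.

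Take $\tau=\lceil\max(\sqrt{\log W},2/\delta)\rceil$ and $p=\lfloor(K+\delta)\tau\rfloor$, so that $p-n\ge\delta\tau/2$. Choose the $\theta_j$ independently, with $\theta_j$ uniform in the $j$th cell. Apply Lemma 2 with $\eta=\delta/(4K+4)$ and a large $A$, and put $\varepsilon=e^{-A'\tau}$.

Let $S$ range over the unions of $K$ blocks that start in $[0,W\tau]$. There are at most $(2W\tau)^K\le e^{2K\tau^2}$ such sets. For $I\subset\{1,\dots,p\}$ with $|I|\le n$, let $P_{S,I}$ minimize $\sum_{j\in I}|P(\theta_j)|^2$ among polynomials of norm one with spectrum in $S$. Choose it as a measurable function of $(\theta_j)_{j\in I}$.

Condition on these offsets. At least $\delta\tau/4$ indices outside $I$ have cells that are not exceptional for $P_{S,I}$ in Lemma 2. For each of them, $|P_{S,I}(\theta_j)|\le\varepsilon$ has probability at most $pe^{-A\tau}$. The probability that some $P_{S,I}$ has modulus at most $\varepsilon$ at all $p$ offsets is therefore at most

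$$
e^{2K\tau^2}2^p(pe^{-A\tau})^{\delta\tau/4}.
$$

This is less than one for large $A=A(K,\delta)$. Fix offsets for which the event does not occur.

Suppose that a polynomial of norm one with spectrum in some $S$ satisfies $\sum_j|P(\theta_j)|^2\le\varepsilon^2/n$. Among the sets of rows of $(e(m\theta_j))_{j\le p,\,m\in S}$ that form a basis of the row space, choose one of maximal volume. Let $I$ be its index set. Then $|I|\le n$, and every row is a combination of these rows with coefficients of modulus at most one. Hence

$$
|P_{S,I}(\theta_j)|\le\sum_{i\in I}|P_{S,I}(\theta_i)|\le\varepsilon\qquad\text{for all }j,
$$

a contradiction. Lemma 1 therefore gives stability with $\kappa=n^2pe^{2A'\tau}$. ∎

## V. Sampling with a Prescribed Condition Number

We now approach the second term of (5). We split a polynomial into well separated frequency clusters and show that cancellation between $k$ clusters is limited by $(k-1)\log W$. We then estimate a single cluster from below.

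Throughout this section the offsets are independent and uniform on $\mathbb T$, the integer $\tau$ is large in terms of $K$, and $O(\cdot)$ depends only on $K$. We measure the size of the samples by

$$
\mathcal L(P)=\frac1p\sum_{j=1}^p\log(1+|P(\theta_j)|).
$$

### A. Clusters

Put $H=\lceil e^{5\tau}\rceil$ and $\mathcal Q=\{nH^{(K+2)r}:1\le r\le K\}$. Note that $\max\mathcal Q=e^{O(\tau)}$.

**Definition 1.** A *cluster system* is a family of nonempty sets $S_1,\dots,S_k\subset\mathbb Z\cap[0,W\tau]$, together with some $Q\in\mathcal Q$, such that:

1. the union of the sets is covered by $K$ blocks;
2. each set has diameter at most $Q$;
3. any two sets are at distance at least $H^{K+1}Q$.

A block meets at most one cluster. Thus $S_i$ is covered by $b_i\ge1$ blocks, where $\sum_i b_i\le K$. A subfamily of a cluster system is again a cluster system.

The spectrum of every nonzero $P\in\mathcal P_W$ can be partitioned into a cluster system. Indeed, at most $K-1$ gaps between consecutive frequencies have length $\tau$ or more. So one of the $K$ ranges $[H^{(K+2)r},H^{(K+2)(r+1)})$, $1\le r\le K$, contains no gap length. Cut the spectrum at the gaps above this range, and take $Q=nH^{(K+2)r}$.

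### B. Isolating one cluster

**Proposition 1.** *With probability at least $3/4$, the following holds for every cluster system. If $P=P_1+\dots+P_k$, where $P_i$ has spectrum in $S_i$, and $\|P\|\le e^\tau$, then*

$$
\mathcal L(P_i)\le\mathcal L(P)+\frac{(k-1)\log W}{p}+O\Big(\log\tau+\frac{\tau^2}p\Big),\qquad1\le i\le k. \tag{11}
$$

Nazarov's proof of (2) removes frequencies one at a time by differentiation. Doing this here would require a union bound over all carriers at every step. Instead, we remove $d$ clusters at once when the carriers have $d$ degrees of freedom.

*Proof.* After relabeling we may take $i=k\ge2$. Put $m_i=\min S_i-\min S_k$ and $\mathbf m=(m_1,\dots,m_{k-1})$. Up to a common unimodular factor,

$$P_i(\theta)=e(m_i\theta)g_i(\theta),$$

where $g_i$ has spectrum in $S_i-\min S_i\subset[0,Q]$. The *type* of the system consists of $k$, $Q$, $\mathbf m$ and the sets $S_i-\min S_i$. Apart from $\mathbf m$, there are $e^{O(\tau)}$ choices for these data.

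*Step 1: counting types.* Call $\mathbf a\in\mathbb Z^{k-1}$ a *relation* if $\|\mathbf a\|_\infty\le H$ and $|\mathbf a\cdot\mathbf m|\le HQ$. Let $V\subset\mathbb R^{k-1}$ be the orthogonal complement of the relations, and let $d=\dim V$.

If $d=0$, Cramer's rule gives $|m_1|\le(k-1)!\,H^{k-1}Q<H^{K+1}Q$, which contradicts the separation of the clusters. Thus $d\ge1$.

The vector $\mathbf m$ is determined by $k-1-d$ independent relations, their inner products with $\mathbf m$, and $d$ suitable coordinates of $\mathbf m$. Since $|m_i|\le W\tau$, there are at most $e^{O(\tau)}W^d$ types with a given $d$.

*Step 2: removing $d$ clusters.* Let the columns of $\mathbf U$ form a basis of $V$. Choose a set $I$ of $d$ rows that maximizes $|\det\mathbf U_I|$. By Cramer's rule, the entries of $\mathbf U\mathbf U_I^{-1}$ have modulus at most one. Hence $\mathbf w=\mathbf U\mathbf U_I^{-1}\mathbf 1\in V$ satisfies $\|\mathbf w\|_\infty\le d$, and $w_i=1$ for $i\in I$. Fix one such $\mathbf w$ for each type, and define

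$$
w_k=0,\qquad v_i=1-w_i,\qquad P^\flat=\sum_{i=1}^kv_iP_i.
$$

Then $|v_i|\le K$. In $P^\flat$ the clusters indexed by $I$ are absent, and $P_k$ is unchanged.

*Step 3: a moment estimate.* We claim that

$$
\int_{\mathbb T}\frac{1+|P^\flat|}{1+|P|}=O(\tau)\qquad\text{whenever }\|P\|_A\le e^{2\tau}. \tag{12}
$$

For $\mathbf z\in\mathbb T^{k-1}$ and $z_k=0$, define

$$
\Phi(\theta,\mathbf z)=\frac{1+|\sum_iv_ig_i(\theta)e(z_i)|}{1+|\sum_ig_i(\theta)e(z_i)|}.
$$

The integrand in (12) is $\Phi(\theta,\theta\mathbf m)$. The Lipschitz constant of $\Phi$ is $O(e^{4\tau})$ in each $z_i$ and $O(Qe^{4\tau})$ in $\theta$. Convolve $\Phi$ with Fejér kernels of degree $H$ in each $z_i$ and of degree $HQ$ in $\theta$. The result $\tilde\Phi$ satisfies

$$
\|\Phi-\tilde\Phi\|_\infty=O\big(e^{4\tau}H^{-1}\log(HQ)\big)\le1 .
$$

A term $e(a_0\theta+\mathbf a\cdot\mathbf z)$ of $\tilde\Phi$ contributes to $\int\tilde\Phi(\theta,\theta\mathbf m-x\mathbf w)\,d\theta$ only if $a_0+\mathbf a\cdot\mathbf m=0$. In that case $\mathbf a$ is a relation, so $\mathbf a\cdot\mathbf w=0$. The integral is therefore independent of $x\in\mathbb R$, and

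$$
\int\Phi(\theta,\theta\mathbf m)\,d\theta\le2+\int\Phi(\theta,\theta\mathbf m-x\mathbf w)\,d\theta. \tag{13}
$$

For fixed $\theta$, let $F(x)=\sum_iP_i(\theta)e(v_ix)$. The last integrand in (13) equals

$$
\frac{1+|F'(x)|/2\pi}{1+|F(x)|}.
$$

Let $G$ be $\operatorname{Re}F$ or $\operatorname{Im}F$, minus a real constant. It is annihilated by $\partial\prod_i(\partial^2+4\pi^2v_i^2)$, a monic operator of order $r=2k+1$ with coefficients $O(1)$. If $G$ has $r$ zeros in $[0,x_0]$, Rolle's theorem gives

$$\max_{[0,x_0]}|G^{(l)}|\le x_0^{r-l}\max_{[0,x_0]}|G^{(r)}|,\qquad 0\le l<r.$$

For small $x_0=x_0(K)$, the differential equation then forces $G=0$. Thus (4) applies to $F$ on $[0,x_0]$, with $\varepsilon=1$ and $\|F\|_\infty\le e^{2\tau}$. Averaging (13) over $x\in[0,x_0]$ proves (12).

*Step 4: the union bound.* By independence and (12), the expectation of $\exp(p\mathcal L(P^\flat)-p\mathcal L(P))$ is at most $(C_K\tau)^p$. By Markov's inequality, for a fixed $P$ the estimate

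$$
\mathcal L(P^\flat)\le\mathcal L(P)+\log(C_K\tau)+\frac{d\log W+C_K'\tau^2}{p} \tag{14}
$$

fails with probability at most $W^{-d}e^{-C_K'\tau^2}$.

Each type carries $e^{O(\tau^2)}$ polynomials with Gaussian integer coefficients and $\|P\|_A\le e^{2\tau}$. By Step 1, for large $C_K'$, the estimate (14) holds for all types and all these polynomials with probability at least $3/4$.

For a general $P$ with $\|P\|_A\le e^{2\tau}$, round the real and imaginary parts of its coefficients toward zero. This changes $P$ and $P^\flat$ uniformly by $O(\tau)$, so it changes $\mathcal L(P)$ and $\mathcal L(P^\flat)$ by $O(\log\tau)$. Hence (14) holds for all such $P$, with an additional error $O(\log\tau)$.

Finally, start from $\|P\|\le e^\tau$ and apply this estimate repeatedly, each time to the subsystem that remains. The norm $\|\cdot\|_A$ never exceeds $K^K\sqrt n\,e^\tau\le e^{2\tau}$. After at most $k-1$ steps only $P_k$ is left, and the values of $d$ used along the way sum to $k-1$. This proves (11). ∎

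### C. The size of one cluster

**Lemma 3.** *Let $\eta>0$ and $p\ge C_{K,\eta}\tau$. With probability at least $3/4$, every $P\in\mathcal P(K,\tau)$ with $\|P\|\le e^\tau$ and spectrum of diameter at most $\max\mathcal Q$ satisfies*

$$
\int_{\mathbb T}\log^+|P|\le\mathcal L(P)+2\eta\tau.
$$

*Proof.* After modulation, the spectrum lies in one of $e^{O(\tau)}$ unions of $K$ blocks. Consider all sets $\{|P|>1\}$ arising from these spectra, with no restriction on the norm.

For each union of blocks, the numbers $|P(\theta_j)|^2-1$ are $p$ quadratic polynomials in $2n$ real variables. By Warren's theorem [16], for $p\ge2n$ such polynomials have at most $(4ep/n)^{2n}$ sign patterns without zeros. Shrinking $P$ slightly removes any zeros and preserves the positive signs. So our sets cut out at most

$$\Pi=e^{O(\tau)}(4ep/n)^{2n}$$

subsets of any $p$ points.

By the Vapnik–Chervonenkis inequality [17, Theorem 12.5], the empirical measure of every such set is within $\eta$ of its Lebesgue measure, except with probability $8\Pi e^{-p\eta^2/32}$. This is at most $1/4$ when $p/\tau$ is large. Apply the conclusion to the sets $\{|P|>e^y\}$ and integrate over $0\le y\le2\tau$. ∎

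The next lemma is the source of the square in $\log^2\kappa$. It is proved in Appendix B.

**Lemma 4.** *Let $P\in\mathcal P(b,\tau)$ and $\|P\|_\infty=e^h$, where $0<h\le\tau$. Then*

$$
\int_{\mathbb T}\log^+|P|\ge\frac{ch^2}{b\tau}-C\log(2b\tau). \tag{15}
$$

*If $b=1$, then also*

$$
\int_{\mathbb T}\log^+|P|\ge\frac{h^2}{2\tau(1+h^2/\tau^2)}. \tag{16}
$$

### D. The achievable rate

**Theorem 3 (Achievable rate).** *For $\kappa\ge C_N$,*

$$
D_N(W,\kappa)\le C_N+CN\log(2N)\,\frac{\log W}{\log^2\kappa}. \tag{17}
$$

*For every $\varepsilon>0$ and $\kappa\ge C_\varepsilon$,*

$$
D_1(W,\kappa)\le C_\varepsilon+(8+\varepsilon)\frac{\log W}{\log^2\kappa}. \tag{18}
$$

*Both bounds are achieved by sets of the form (10).*

*Proof.* Let $\Lambda\ge1$ and $\eta>0$ be parameters, to be chosen below. Take $\tau=\lceil\Lambda\log\kappa\rceil$ and $p=D\tau$, where $\kappa$ and the integer $D$ are large in terms of $K,\Lambda,\eta$. Fix distinct offsets for which Proposition 1 and Lemma 3 both hold. We suppose that the set (10) is not $\kappa$-stable, and derive an upper bound on $D$.

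By Lemma 1 there is $P\in\mathcal P_W$ with

$$\|P\|^2=\kappa/n,\qquad \frac1p\sum_j|P(\theta_j)|^2\le1.$$

Split $P$ into clusters $P_1,\dots,P_k$, ordered so that the heights $h_i=\log^+\|P_i\|_\infty$ are non-increasing. Put $h_{k+1}=0$. Since $\sqrt{\kappa/nK}\le\|P_1\|_\infty\le\sqrt\kappa$,

$$
h_1=(\tfrac12+o(1))\log\kappa\qquad(\kappa\to\infty). \tag{19}
$$

For $l\le k$, let $\tilde P=e^{-h_{l+1}}(P_1+\dots+P_l)$. Then $\|\tilde P\|\le e^\tau$ and $|\tilde P|\le|P|+K$. By concavity of the logarithm, $\mathcal L(\tilde P)\le\log(K+2)$. Proposition 1 and Lemma 3 give, for $i\le l$,

$$
\int\log^+|e^{-h_{l+1}}P_i|\le\frac{(l-1)\log W}{D\tau}+3\eta\tau. \tag{20}
$$

Together with (15), this yields

$$
(h_i-h_{l+1})^2\le Cb_i\Big(\frac{(l-1)\log W}{D}+\eta\tau^2\Big). \tag{21}
$$

*Proof of (17).* Let $J=\lfloor\log_2(k+1)\rfloor$. For $0\le r<J$, let $i_r$ minimize $b_i$ over $2^r\le i<2^{r+1}$, and put $i_J=k+1$. Then $i_0=1$ and

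$$\sum_{r<J}2^rb_{i_r}\le\sum_i b_i\le K.$$

Apply (21) with $i=i_r$ and $l=i_{r+1}-1<2^{r+2}$. Take square roots, sum over $r$, and use the Cauchy–Schwarz inequality. The heights telescope, so

$$
h_1\le C\sqrt{JK\log W/D}+CK^{3/2}\sqrt\eta\,\tau.
$$

Choose $\Lambda=1$, and choose $\eta=\eta(K)$ so small that the last term is at most $\frac14\log\kappa$. By (19),

$$D\le CN\log(2N)\log W/\log^2\kappa.$$

Every integer $D$ that exceeds both this bound and a constant $C_N$ therefore gives a $\kappa$-stable set.

*Proof of (18).* If $k=1$, then (21) gives $h_1^2\le CK\eta\tau^2$. This contradicts (19) when $\eta$ is small in terms of $K$ and $\Lambda$. Since $K=2$, it follows that $k=2$ and $b_1=1$.

Whenever $b_1=1$, we can combine (16) with (20) for $i=1$ and $l=k$. This gives

$$
\frac{h_1^2}{2(1+\Lambda^{-2})}\le\frac{(K-1)\log W}{D}+3\eta\tau^2.
$$

Choose $\Lambda$ large, then $\eta$ small, then $\kappa$ large. By (19),

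$$
D\le(8+\varepsilon)(K-1)\log W/\log^2\kappa, \tag{22}
$$

and (18) follows as before. ∎

## VI. Comparison of the Bounds

**Corollary 1.** *Fix $N$.*

1. *For all $W\ge4N$ and $\kappa\ge2$,*
$$
c_N\Big(1+\frac{\log W}{\log^2\kappa}\Big)\le D_N(W,\kappa)\le C_N\Big(1+\frac{\log W}{\log^2\kappa}\Big).
$$
2. *If $\log\kappa/\sqrt{\log W}\to\infty$, then $D_N(W,\kappa)\to2N$.*
3. *If $\kappa\to\infty$ and $\log\kappa/\sqrt{\log W}\to0$, then $D_1(W,\kappa)\sim8\log W/\log^2\kappa$.*
4. *For fixed $D>2N$, the best condition number at rate at most $DB$ is $\exp(\Theta_{N,D}(\sqrt{\log W}))$ as $W\to\infty$.*

*Proof.* Theorems 1–3 give everything except the upper bound in part 1 for bounded $\kappa$. That case follows from the usual coherence argument. Take $\tau=1$ and $p=\lceil CK^2\log W\rceil$. By Hoeffding's inequality, there are distinct offsets with $|p^{-1}\sum_je(m\theta_j)|\le1/(3K)$ for all integers $1\le m\le W$. Lemma 1 then applies with $a=2/3$ and $a'=4/3$. ∎

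Table II summarizes the three regimes.

*Table II. The minimal rate for fixed $N$, as $W,\kappa\to\infty$, with $X=\log W/\log^2\kappa$*

| Regime | Lower bound of [6] | Minimal rate |
|---|---|---|
| $X\to0$ | $2NB$ | $(2N+o(1))B$ |
| $X\asymp1$ | $2NB$ | $\Theta_N(B)$ |
| $X\to\infty$, $N=1$ | $2B$ | $(8+o(1))XB$ |
| $X\to\infty$, any $N$ | $2NB$ | between $(8-o(1))(2N-1)XB$ and $CN\log(2N)XB$ |

The factor $\log2N$ in the last row enters only through clusters that contain several bands. To see this, let $G=\lceil e^{\sqrt{\log W}}\rceil$ and require every band to lie in one of the channels $[jG,jG+1]$, $j\in\mathbb Z$.

The proof of Theorem 1 works with $\xi$ restricted to multiples of $G$. It then uses $M=\lfloor W/KG\rfloor$, for which $\log M\sim\log W$. When $X\to\infty$ we have $(G-1)\tau>\max\mathcal Q$, so every cluster lies in one block and (22) applies. For this channelized class the minimal rate is therefore $(8+o(1))(2N-1)XB$, for every $N$.

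## VII. Conclusions

For a fixed number of bands, the rate $2NB$ can be approached once $\log\kappa$ is large compared with $\sqrt{\log W}$. No bounded multiple of $B$ suffices when $\log\kappa$ is small compared with $\sqrt{\log W}$. We found the order of the minimal rate for all $\kappa\ge2$, and its leading constant for one band and for widely spaced channels.

For $N\ge2$ unrestricted bands, the leading constant is determined only within a factor $O(\log2N)$. Our sampling sets come from a probabilistic argument, and we have not addressed the computational cost of reconstruction.

## Appendix A. Proof of Lemma 2

After modulation, the smallest and largest frequencies of $P$ are $0$ and $\Delta$. We use induction on $K$. The first case below includes $K=1$.

*Case 1: $\Delta<2\tau$.* Reflecting zeros into the closed unit disc, write $|P(\theta)|=c_0\prod_\zeta|e(\theta)-\zeta|$, with fewer than $2\tau$ factors. Since $\|P\|=1$, we have $c_0\ge4^{-\tau}$. If $\zeta=|\zeta|e(\varphi)$, then $|e(\theta)-\zeta|\ge\langle\theta-\varphi\rangle$. Thus

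$$
|P|\ge4^{-\tau}e^{-U},\qquad U(\theta)=\sum_\varphi\log\frac1{\langle\theta-\varphi\rangle},\qquad\int U\le4\tau.
$$

Discard a cell if $U>8\tau/\eta$ throughout it. Also discard it if it and its two neighbors contain more than $12\tau/(\eta p)$ of the points $\varphi$. Each rule discards at most $\eta p/2$ cells. In addition, remove the points within $e^{-A\tau}/4\tau$ of some $\varphi$. They form a set of measure at most $e^{-A\tau}$.

Let $\theta$ be a remaining point. The distance to any $\varphi$ outside the three cells around $\theta$ varies by at most a factor of two across the cell of $\theta$. These $\varphi$ therefore contribute at most $8\tau/\eta+2\tau\log2$ to $U(\theta)$. There are at most $12A/\eta$ other points $\varphi$, and each contributes at most $A\tau+\log4\tau$. Hence $U(\theta)\le C_{A,\eta}\tau$, as required.

*Case 2: $\Delta\ge2\tau$.* Replacing $P$ by $e(\Delta\theta)\overline{P(\theta)}$ if necessary, we may assume that at least half its energy lies at frequencies $\ge\Delta/2$. Regard $P$ as a polynomial in $z=e(\theta)$, and let primes denote derivatives in $z$.

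Write $P=\gamma g+P_1$, where $\deg g<\tau$, $\|g\|=1$, and $P_1\in\mathcal P(K-1,\tau)$ contains the frequencies $\ge\tau$. Define

$$
Y=z(gP'-g'P)=z(gP_1'-g'P_1)\in\mathcal P(K-1,2\tau).
$$

We first show that

$$
\Delta\le e^{C_K\tau}\|Y\|. \tag{23}
$$

Factor

$$g=c_0\prod_{|\zeta|\le2}(z-\zeta)\prod_{|\zeta|>2}(1-z/\zeta).$$

Here $|c_0|\ge3^{-\tau}$, and the second product has modulus at least $2^{-\tau}$ on the unit disc. Cartan's lemma [18] states that a monic polynomial of degree $m$ has modulus at least $(\rho/e)^m$ outside discs whose radii sum to at most $2\rho$. So $|g|\ge e^{-C\tau}$ on the closed unit disc, outside discs whose radii sum to at most $1/100$.

Some circle $|z|=r$ with $\frac12\le r\le1$ avoids these discs. So do the radial segments $[\frac12,1]e(\theta)$ for all $\theta$ in a set $E$ of measure at least $\frac12$. Any two points of $e(E)$ are joined, along these segments and this circle, by a path of length at most five.

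Integrate $(P_1/g)'=Y/(zg^2)$ along these paths, using the maximum principle for $Y$. We find a constant $c_1$ such that

$$|P_1-c_1g|\le e^{C_K\tau}\|Y\|\qquad\text{on }E.$$

Since $P_1$ and $g$ have disjoint spectra, (2) gives $\|P_1\|_A\le e^{C_K\tau}\|Y\|$. The identity $zP_1'=(Y+zg'P_1)/g$ then gives a bound of the same form for $zP_1'$ on $E$. A second application of (2) yields $\|zP_1'\|\le e^{C_K\tau}\|Y\|$. As $\|zP_1'\|\ge\Delta/(2\sqrt2)$, this proves (23).

Now put $\varepsilon=e^{-A'\tau}$. By (4) with $r=2\Delta$, the set where $|P|\le\varepsilon$ and $|P'|>\Delta\sqrt\varepsilon$ has measure at most

$$8\sqrt\varepsilon\log(1+\sqrt{K\tau}/\varepsilon).$$

For large $A'$ this is at most $\frac12e^{-A\tau}$. On the rest of $\{|P|\le\varepsilon\}$, (23) gives

$$
|Y|\le\Delta\sqrt{\tau\varepsilon}+\tau^{3/2}\varepsilon\le e^{C_K\tau}\sqrt\varepsilon\,\|Y\|.
$$

Apply the induction hypothesis to $Y/\|Y\|$, with parameters $K-1,\eta,2A$ and block length $2\tau$. For large $A'$, it covers this remaining set by at most $\eta p$ cells and a set of measure at most $e^{-4A\tau}\le\frac12e^{-A\tau}$. ∎

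## Appendix B. Proof of Lemma 4

Translate $P$ so that $|P(0)|=e^h$.

*Proof of (15).* The function $f(t)=P(t/\tau)\operatorname{sinc}^\tau(t/\tau)$ has spectrum of measure at most $2b$. Hence $e^{2h}=|f(0)|^2\le2b\|f\|^2$.

Let $\mu=\lambda\{|P|>e^{h/2}\}$ and $\Sigma=\{|t|\le\tau:|P(t/\tau)|>e^{h/2}\}$. Then $\lambda(\Sigma)=2\tau\mu$, and

$$
\int_{\mathbb R\setminus\Sigma}|f|^2\le2\tau e^h+2\tau e^{2h}\pi^{-2\tau}\le4\tau e^h.
$$

By (3), $h\le\log(Cb\tau)+Cb\tau\mu$. Since $\int\log^+|P|\ge\mu h/2$ and $h\le\tau$, this proves (15).

*Proof of (16).* A suitable modulation $g$ of $P(t/\tau)$ is entire of exponential type at most $\pi$. Put $u=\log^+|g|$ on $\mathbb R$.

For $a>0$, define $G(\zeta)=g(z)g(-z)$, where $z^2=\zeta^2+a^2$. This function is entire of type at most $2\pi$ and is bounded on $\mathbb R$. Also $G(\mathrm ia)=g(0)^2$. The Poisson majorization in the upper half-plane [18] gives

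$$
2h\le2\pi a+\frac1\pi\int_{\mathbb R}\frac{a\log^+|G(\zeta)|}{\zeta^2+a^2}\,d\zeta
\le2\pi a+\frac2\pi\int_{|t|>a}\frac{a\,u(t)}{|t|\sqrt{t^2-a^2}}\,dt.
$$

Average over $0<a<\rho$, where $\rho=h/\pi$. Using $1-\sqrt{(1-y)_+}\le\min(1,y)$ for $y\ge0$, we obtain

$$
h\le\frac h2+\frac1h\int_{\mathbb R}u(t)\min(1,\rho^2/t^2)\,dt.
$$

The function $u$ has period $\tau$. For $|t|\le\tau/2$,

$$
\sum_{l\in\mathbb Z}\min\Big(1,\frac{\rho^2}{(t+l\tau)^2}\Big)\le1+\frac{2\rho^2}{\tau^2}\sum_{l\ge1}\frac1{(l-\frac12)^2}=1+\frac{h^2}{\tau^2}.
$$

Thus $h^2/2\le(1+h^2/\tau^2)\,\tau\int_{\mathbb T}\log^+|P|$, which is (16). ∎

## Appendix C. The Class $\mathcal N_\Omega$

Olevskii and Ulanovskii [7] used Szemerédi's theorem to rule out universal stable sampling for non-compact spectra of small measure. We adapt their idea to the setting of [6]. This appendix is included for completeness and is not used above.

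**Proposition 2.** *If (1) holds on $\mathcal N_\Omega$ for some $0<\Omega<1$ and some $0<\alpha\le\beta<\infty$, then $D^-(R)\ge1/T$.*

*Proof.* Take $T=1$ and suppose that $D^-(R)<\rho<1$. The upper inequality bounds the number of points of $R$ per unit interval. By the Plancherel–Pólya inequality, sampling on $R$ is then a bounded operator on all signals with spectrum in $[0,1]$.

Fix $1<\sigma<1/\rho$ and a Schwartz function $\psi$ with spectrum in $[0,1]$ whose translates by $\sigma\mathbb Z$ are orthonormal. For a large integer $q$, let $V$ be the span of the translates by points of $\sigma\mathbb Z\cap[\sqrt q,q-\sqrt q]$. Then $\dim V>\rho q$, and every $\phi\in V$ of norm one satisfies

$$
|\phi(t)|\le q^{-1}\big(1+\operatorname{dist}(t,[0,q))\big)^{-2},\qquad t\notin[0,q). \tag{24}
$$

The integers $j$ for which $R_j=(R-jq)\cap[0,q)$ has at most $\rho q$ points have positive upper Banach density. For each of them, some unit vector of $V$ vanishes on $R_j$. The unit sphere of $V$ is compact, so a single unit vector $\phi$ satisfies $|\phi|\le1/q$ on $R_j$ for a set of $j$ of positive upper Banach density. By Szemerédi's theorem [19], this set contains an arithmetic progression $J$ of any given length $m$. Let $d$ be its difference.

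Put $f(t)=m^{-1/2}\sum_{j\in J}\phi(t-jq)$. By (24), $\|f\|\to1$ and $\sum_r|f(r)|^2\to0$ as $q\to\infty$, uniformly in $m$.

The set $S=\{\nu\in[0,1]:\langle dq\nu\rangle\le\Omega/2\}$ has measure $\Omega$. Summing a geometric series gives $|\hat f|^2\le|\hat\phi|^2/(m\Omega^2)$ outside $S$. For large $q$ and $m$, the signal with Fourier transform $\hat f\,\mathbf 1_S$ therefore lies in $\mathcal N_\Omega$ and violates the lower inequality in (1). ∎
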